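# The critical ratio threshold of a nonmonotone trust region method with line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust region methods compare the ratio of actual to predicted reduction with a threshold $\mu$, which is normally less than one. We ask how large $\mu$ can be in the method of Gu and Mo, where reductions are measured from an exponential average of past function values with weight $\eta$, and a failed ratio test is followed by a line search. We consider fixed radius factors $c_1<1<c_2$, standard subproblem solvers, and functions that are bounded below and have a Lipschitz gradient. Under Powell's growth condition on the model Hessians, $\liminf\|\nabla f(x_k)\|=0$ is guaranteed if and only if $\mu<\mu^*$, where $\mu^*>1$ is given by an explicit Hecke–Mahler series. For halving and doubling, $\mu^*=(1+2\eta)/(1-\eta^2)$. Above $\mu^*$, the method stalls on every problem if the model Hessians are bounded and the initial radius is small. Large thresholds also improve the worst case. For bounded model Hessians, the coefficient of $\epsilon^{-2}$ in the iteration complexity is at least of order $1/(1-\eta)$ when $\mu\le1$. It is of exact order $\log(1/(1-\eta))$ when $\mu=c_1/(2(1-\eta))\ge2$.

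*Keywords:* Unconstrained optimization; Nonmonotone trust region method; Ratio test; Global convergence; Worst-case complexity

## 1. Introduction

This paper is about trust region methods for the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, such a method obtains a trial step $d_k$ from

$$\min\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k.\tag{1.2}$$

The ratio of actual to predicted reduction is then compared with a threshold $\mu$. The classical theory [1,2] rests on the fact that this ratio tends to one as the radius shrinks, so $\mu<1$ is required. The recent unified analysis of radius updates by Rieussec and Bastin [3] has the same restriction.

Nonmonotone methods measure the reduction from a reference value above $f_k$. Grippo, Lampariello and Lucidi [4] used a maximum of recent function values in a line search, and Zhang and Hager [5] used an average. In trust region methods, Toint [6] added past predicted reductions to the denominator of the ratio, while Mo, Liu and Yan [7] put the average in the numerator and left the denominator unchanged.

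Gu and Mo [8] chose the reference value

$$D_1=f_1,\qquad D_{k+1}=\eta D_k+(1-\eta)f_{k+1},\qquad 0<\eta<1,\tag{1.3}$$

and the ratio

$$\rho_k=\frac{D_k-f(x_k+d_k)}{\phi_k(0)-\phi_k(d_k)}.\tag{1.4}$$

Following Nocedal and Yuan [9], they perform a line search along $d_k$ when $\rho_k<\mu$. They prove convergence for $\mu<1$. Their Table 4, however, includes $\mu=1$, and nothing goes wrong.

This raises a question that, to our knowledge, has not been considered: how large can $\mu$ be? The line search keeps the iterates moving while the ratio test fails, and the average stores this progress in the numerator of (1.4). So a sequence of failures can raise $\rho_k$ far above one.

We answer the question for fixed contraction and expansion factors $c_1$ and $c_2$. Let

$$\kappa=\frac{c_2}{c_1},\qquad\theta=\frac{\log c_2}{\log\kappa},\qquad \mu^*=\sum_{j=0}^\infty\Big(\frac{\eta}{c_2}\Big)^j\kappa^{\lfloor(j+1)\theta\rfloor}.\tag{1.5}$$

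For the algorithm of Section 2, the assumptions of Section 3 guarantee global convergence exactly when $\mu<\mu^*$.

The form of (1.5) has a simple origin. If $f$ is linear and $B_k=0$, then $\rho_{k+1}=1+\eta\rho_k/c_2$ when $\rho_k\ge\mu$, and $\rho_{k+1}=1+\eta\rho_k/c_1$ otherwise. Laurent and Nogueira [10] described the rotation numbers of piecewise affine maps of this type by Hecke–Mahler series. Our proofs do not use that theory, since they must allow for nonlinear functions and varying models.

The enlarged range of $\mu$ matters for complexity. The $O(\epsilon^{-2})$ bound of Grapiglia and Sachs [11, Corollary 2.8] for nonmonotone line searches involves $\sum_k(D_k-f_k)$. For (1.3), estimating this sum introduces the memory length $1/(1-\eta)$ as a factor. We show that the Gu–Mo method cannot avoid this factor when $\mu\le1$. A threshold proportional to the memory length replaces the factor by its logarithm, without changing the nonmonotone line search.

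Section 2 states the algorithm. Section 3 proves that $\mu^*$ is the critical threshold and treats superlinear convergence. Section 4 gives upper and lower complexity bounds. Values of $\mu^*$ appear in Section 5, and Section 6 concludes.

## 2. Algorithm

All norms are Euclidean. We write $P_k=-\phi_k(d_k)$ and require $\|d_k\|\le\Delta_k$ together with

$$P_k\ge\max_{0\le s\le\Delta_k}\{s\|g_k\|-\tfrac12\|B_k\|s^2\},\qquad g_k^Td_k<0,\tag{2.1}$$

$$\|d_k\|=\Delta_k\quad\text{whenever }\|B_k\|\Delta_k\le\|g_k\|.\tag{2.2}$$

Global solutions of (1.2) satisfy these conditions. So do the Cauchy point, the dogleg step and the truncated conjugate gradient step [1].

**Algorithm 1** (*Gu–Mo method with an unrestricted threshold*).

*Step 1.* Choose $x_1$, $\Delta_1>0$, $0<c_1<1<c_2$, $\eta,\lambda\in(0,1)$, $\delta\in(0,1/2)$ and $\mu>0$. Set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise choose a symmetric matrix $B_k$.

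*Step 3.* Find $d_k$ with $\|d_k\|\le\Delta_k$ satisfying (2.1) and (2.2).

*Step 4.* Evaluate $D_k$ and $\rho_k$ from (1.3) and (1.4).

*Step 5.* If $\rho_k<\mu$, let $i$ be the least nonnegative integer with

$$f(x_k+\lambda^id_k)\le D_k+\delta\lambda^ig_k^Td_k,\tag{2.3}$$

and set $x_{k+1}=x_k+\lambda^id_k$ and $\Delta_{k+1}=c_1\Delta_k$.

*Step 6.* If $\rho_k\ge\mu$, set $x_{k+1}=x_k+d_k$. Set $\Delta_{k+1}=c_2\Delta_k$ if $\|d_k\|=\Delta_k$, and $\Delta_{k+1}=\Delta_k$ otherwise.

*Step 7.* Increase $k$ by one and return to Step 2.

**Remark 2.1.** In [8] the new radius is chosen from an interval, and we take the upper endpoint. The interval $[\|x_{k+1}-x_k\|,c_1\Delta_k]$ given there for Step 5 is empty if a boundary step passes (2.3) with $i=0$. Our rule resolves this case in favor of contraction. Looser rules, and the weaker step conditions of [8], are discussed in Remark 3.1.

## 3. Global convergence

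We use the following assumptions.

**Assumption A.** The function $f$ is bounded below by $f_{\rm low}$, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

**Assumption B** (Powell [2])**.** The numbers $M_k=L+\max_{i\le k}\|B_i\|$ satisfy $\sum_k1/M_k=\infty$.

Assumption A is in force throughout. The matrices $B_k$ may be indefinite. We consider runs that do not stop, and we set

$$I=\{k:\rho_k\ge\mu\},\qquad J=\{k:\rho_k<\mu\},$$

$$h_k=D_k-f_k,\qquad u_k=D_k-f_{k+1},\qquad q_k=\|g_k\|\Delta_k.$$

From (2.1),

$$P_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/M_k\}.\tag{3.1}$$

The first lemma collects the basic properties of the average, as in [8].

**Lemma 3.1.** *Algorithm 1 is well defined. We have $u_k>0$, $h_{k+1}=\eta u_k$, and $u_k\ge\mu P_k$ for $k\in I$. Moreover,*

$$D_k-D_{k+1}=(1-\eta)u_k,\qquad\sum_ku_k\le\frac{f_1-f_{\rm low}}{1-\eta},\tag{3.2}$$

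$$u_k=\sum_{j=0}^N\eta^j(f_{k-j}-f_{k-j+1})+\eta^Nh_{k-N}\qquad(0\le N<k).\tag{3.3}$$

**Proof.** We have $h_1=0$. If $h_k\ge0$, the line search ends because $g_k^Td_k<0$, and either of Steps 5 and 6 gives $u_k>0$. Definition (1.3) gives $h_{k+1}=\eta u_k$ and the identity in (3.2). Summing this identity and using $D_k\ge f_{\rm low}$ gives the inequality. Finally, (3.3) follows by iterating $u_k=h_k+f_k-f_{k+1}$. □

For $0<t\le1/2$, call iteration $k$ *$t$-short* if $M_k\Delta_k\le t\|g_k\|$. Such an iteration takes the full step, whatever the outcome of the ratio test.

**Lemma 3.2.** *If $k$ is $t$-short, then $\|d_k\|=\Delta_k$, $x_{k+1}=x_k+d_k$ and $\rho_k=u_k/P_k$. In addition,*

$$\frac{P_k}{q_k},\quad\frac{f_k-f_{k+1}}{q_k},\quad\frac{\|g_{k+1}\|}{\|g_k\|}\ \in[1-t,1+t].$$

**Proof.** Condition (2.2) gives $\|d_k\|=\Delta_k$. By (2.1), $|P_k-q_k|\le\frac12\|B_k\|\Delta_k^2$. Hence

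$$q_k\ge-g_k^Td_k=P_k+\tfrac12d_k^TB_kd_k\ge q_k-\|B_k\|\Delta_k^2.$$

By Assumption A, $f_k-f(x_k+d_k)$ differs from $-g_k^Td_k$ by at most $\frac12L\Delta_k^2$. It therefore differs from $q_k$ by at most $M_k\Delta_k^2\le tq_k$. In particular it is at least $q_k/2\ge-\delta g_k^Td_k$, so (2.3) holds with $i=0$. Lastly, $\|g_{k+1}-g_k\|\le L\Delta_k\le t\|g_k\|$. □

We next describe the possible ratios of radii. Let

$$\Lambda_j=\{c_2^{-j}\kappa^s:s\in\mathbb Z\},\qquad\omega_j=c_2^{-j}\kappa^{\lfloor(j+1)\theta\rfloor}.$$

Since $c_2=\kappa^\theta$ and $c_1=\kappa^{\theta-1}$, the number $\omega_j$ is the only element of $\Lambda_j$ in $(c_1,c_2]$. Also $\omega_0=1$ and

$$\mu^*=\sum_{j\ge0}\eta^j\omega_j,\qquad 1+\frac{c_1\eta}{1-\eta}<\mu^*\le1+\frac{c_2\eta}{1-\eta}.\tag{3.4}$$

A step on the boundary multiplies the radius by $c_2$ or by $c_1=c_2/\kappa$. Thus

$$\Delta_{k-j}/\Delta_k\in\Lambda_j\quad\text{if }\|d_i\|=\Delta_i\text{ for }k-j\le i<k.\tag{3.5}$$

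When $\mu>1$, a small radius does not imply $k\in I$. The next lemma replaces that classical implication. It says that a sufficiently small radius cannot fall to a new minimum.

**Lemma 3.3.** *Let $\mu<\mu^*$. There are $N\ge1$ and $t_0>0$, depending only on $\mu,\eta,c_1,c_2$, such that $k\in I$ whenever*

$$k>N,\qquad M_k\Delta_k\le t_0\|g_k\|,\qquad\Delta_{k-j}>c_1\Delta_k\quad(1\le j\le N).$$

**Proof.** Choose $N\ge1$ and $t\in(0,1/2]$ with

$$(1-t)^2\sum_{j=0}^N\eta^j\omega_j\ge(1+t)\mu,$$

and put $t_0=tc_1^N/(2N)$. For $0\le j\le N$ we have $\Delta_{k-j}\le c_1^{-N}\Delta_k$, so

$$\|g_{k-j}-g_k\|\le LNc_1^{-N}\Delta_k\le t\|g_k\|,\qquad M_{k-j}\Delta_{k-j}\le\tfrac t2\|g_k\|\le t\|g_{k-j}\|.$$

Hence the iterations $k-N,\dots,k$ are $t$-short. By (3.5), $\Delta_{k-j}/\Delta_k$ belongs to $\Lambda_j$. It exceeds $c_1$, so it is at least $\omega_j$. Now (3.3) and Lemma 3.2 give

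$$u_k\ge(1-t)\sum_{j=0}^N\eta^jq_{k-j}\ge(1-t)^2q_k\sum_{j=0}^N\eta^j\omega_j\ge\mu P_k.\qquad\square$$

We also need a result of Powell [2], which is restated in [3, Lemma 3.3].

**Lemma 3.4.** *Let $\{M_k\}$ be positive and nondecreasing, and let $\Delta_k\ge\gamma/M_k$ with $\gamma>0$. Suppose that $\Delta_{k+1}\le c_2\Delta_k$ for $k\in I$ and $\Delta_{k+1}\le c_1\Delta_k$ for $k\notin I$. If $\sum_{k\in I}1/M_k<\infty$, then $\sum_k1/M_k<\infty$.*

**Theorem 3.1.** *Under Assumptions A and B, if $0<\mu<\mu^*$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Given $k$, let $i\le k$ be the first index at which $\min\{\Delta_1,\dots,\Delta_k\}$ is attained.

If $i\le N+1$, then $\Delta_i\ge c_1^N\Delta_1$. Otherwise $i-1\in J$, and all earlier radii exceed $\Delta_i=c_1\Delta_{i-1}$. Lemma 3.3 then forces $M_{i-1}\Delta_{i-1}>t_0\epsilon$. In both cases

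$$\Delta_k\ge\gamma/M_k,\qquad\gamma=\min\{c_1^NL\Delta_1,\ c_1t_0\epsilon\}.$$

For $k\in I$, (3.1) gives $u_k\ge\mu\epsilon\min\{\gamma,\epsilon\}/(2M_k)$. By (3.2), $\sum_{k\in I}1/M_k<\infty$. Lemma 3.4 now contradicts Assumption B. □

**Remark 3.1.** The value of $\mu^*$ depends on our conventions, but the admissibility of some $\mu>1$ does not. Suppose only that $P_k$ and $-g_k^Td_k$ are at least $\tau\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}$, as in [8]. Let $\Delta_{k+1}/\Delta_k$ be arbitrary in $[1,c_2]$ for $k\in I$, and in $[c_0,c_1]$ for $k\in J$, where $c_0>0$.

If $k\ge2$, $\Delta_{k-1}>c_0\Delta_k$ and $t=M_k\Delta_k/\|g_k\|$ is small, the same Taylor estimates show that full steps are taken at $k-1$ and $k$. They also give

$$f_k-f_{k+1}=(1+O(t))P_k,\qquad P_k\le(1+t)q_k,\qquad f_{k-1}-f_k\ge(\tau c_0-O(t))q_k.$$

Thus $\rho_k\ge1+\eta\tau c_0-O(t)$. With this estimate in place of Lemma 3.3, the proof of Theorem 3.1 applies for $\mu<1+\eta\tau c_0$. This range includes $\mu=1$.

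We now prove that $\mu^*$ cannot be improved. For $R\ge1$, let $\Omega_j(R)$ be the largest element of $\Lambda_j$ not exceeding $c_2R$. Since $\kappa\omega_j>c_2$, for each fixed $j$ we have

$$\Omega_j(R)\le c_2R,\qquad\Omega_j(R)=\omega_j\ \text{ for all }R\ge1\text{ close enough to }1.\tag{3.6}$$

Above $\mu^*$, no special function is needed to produce failure.

**Theorem 3.2.** *Let $\mu>\mu^*$. There are $r,\sigma\in(0,1)$, depending only on $\mu,\eta,c_1,c_2$, with the following property. If $f$ satisfies Assumption A, $M_k\le M$ for all $k$, and $M\Delta_1\le\sigma\|g_1\|$, then $\Delta_k\le r^{k-1}\Delta_1$ for all $k$. The iterates converge to a point $x_*$ with $\|\nabla f(x_*)\|\ge\|g_1\|/2>0$.*

**Proof.** By (3.6) and dominated convergence, we can choose $r\in(\max\{c_1,\eta\},1)$ and $t\in(0,1/2]$ such that

$$\Big(\frac{1+t}{1-t}\Big)^2\sum_{j\ge0}\eta^j\Omega_j(r^{-j-1})<\mu.\tag{3.7}$$

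Put $\sigma=t(1-r)/2$. Assume inductively that $\Delta_i\le r^{i-1}\Delta_1$ for $i\le k$. Then

$$\|g_i-g_1\|\le\frac{L\Delta_1}{1-r}\le\frac t2\|g_1\|\qquad(i\le k+1),\tag{3.8}$$

and the iterations $1,\dots,k$ are $t$-short.

Suppose that $\Delta_{k+1}>r^k\Delta_1$. Since $c_1<r$, we must have $k\in I$, and so

$$\Delta_{k-j}/\Delta_k=c_2\Delta_{k-j}/\Delta_{k+1}<c_2r^{-j-1}\qquad(0\le j<k).$$

By (3.5), this ratio is at most $\Omega_j(r^{-j-1})$. Apply (3.3) with $N=k-1$, Lemma 3.2 and (3.8). They show that $\rho_k$ is at most the left side of (3.7), which contradicts $k\in I$.

The induction is complete. The steps are summable, and (3.8) gives the bound on $\nabla f(x_*)$. □

The critical value itself must also be excluded from Theorem 3.1.

**Theorem 3.3.** *Let $\mu=\mu^*$. There is a one-dimensional problem, with models satisfying Assumptions A and B, on which Algorithm 1 with exact subproblem solutions converges to a nonstationary point.*

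**Proof.** Take a smooth $f$ satisfying Assumption A with $f(x)=-x$ on $[0,1]$. Let $x_1=0$ and $B_k=-\beta_k<0$. As long as $\sum_{i\le k}\Delta_i\le1$, we have $x_{k+1}=x_k+\Delta_k$ and

$$\rho_k=\frac{1}{1+\beta_k\Delta_k/2}\sum_{j=0}^{k-1}\eta^j\frac{\Delta_{k-j}}{\Delta_k}.\tag{3.9}$$

Define

$$e_k=\sum_{j=0}^{k-1}\eta^j\,\Omega_j\Big(\frac{(k+1)^2}{(k-j)^2}\Big).$$

Since $(k+1)/(k-j)\le j+2$, (3.6) and dominated convergence give $e_k\to\mu^*$. Choose a positive decreasing sequence $t_k\to0$ with $e_k\le\mu^*(1+t_k)$, and indices $m_i$ with $t_{m_i}\le4^{-i}$.

Next choose an integer $n_1$ with $n_1^2\ge c_1(n_1+1)^2$. For $i\ge2$, choose integers $n_i\ge n_1$ with

$$c_22^{-i}n_i\ge L+4c_2t_1(m_i+n_1)^2/n_1.$$

Put

$$b_k=\sum_{i\ge1}\frac{2^{-i}n_i}{(k+n_i)^2},\qquad\beta_k=\frac{2c_2t_k}{b_{k+1}},\qquad\Delta_1=b_1.$$

Then $\sum_kb_k\le1$, $b_{k+1}\ge c_1b_k$, and $k^2b_k$ is increasing.

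To verify Assumption B, fix $i\ge2$. For $k<m_i$, the first term of $b_{k+1}$ gives $\beta_k\le4c_2t_1(m_i+n_1)^2/n_1$. For $m_i\le k\le n_i$, its $i$th term gives $\beta_k\le18c_22^{-i}n_i$. Thus $M_{n_i}\le19c_22^{-i}n_i$, and

$$\sum_{k\le n_i}1/M_k\ge2^i/(19c_2)\to\infty.$$

Finally, suppose that $\Delta_i\le b_i$ for $i\le k$ but $\Delta_{k+1}>b_{k+1}$. Then $k\in I$ and $c_2\Delta_k>b_{k+1}$. Hence $\beta_k\Delta_k/2>t_k$ and

$$\Delta_{k-j}/\Delta_k<c_2b_{k-j}/b_{k+1}\le c_2(k+1)^2/(k-j)^2.$$

By (3.5) and (3.9), $\rho_k<e_k/(1+t_k)\le\mu^*$, a contradiction. So $\Delta_k\le b_k$ for all $k$. The iterates converge in $[0,1]$, where $f'=-1$. □

**Remark 3.2.** Both features of the Gu–Mo method are needed for thresholds above one. Without averaging, (1.5) with $\eta=0$ gives $\mu^*=1$. Without the line search, that is, with $x_{k+1}=x_k$ for $k\in J$, let $\mu>1$, let the $B_k$ be bounded, and let $\Delta_1$ be small. Then $D_k=f_1$ and $\rho_k$ stays close to one, so the method never leaves $x_1$.

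We close the section by showing that fast local convergence holds for all $\mu<\mu^*$. Theorem 3.2 of [8] assumes that $d_k=-B_k^{-1}g_k$. Here this is a conclusion.

**Theorem 3.4.** *Let $0<\mu<\mu^*$, and let (1.2) be solved exactly. Suppose that $x_k\to x_*$, that $f$ is twice continuously differentiable near $x_*$, and that $\nabla^2f(x_*)$ is positive definite. Suppose also that the $B_k$ are bounded, have all eigenvalues at least $m>0$, and satisfy the Dennis–Moré condition [12]*

$$\|(B_k-\nabla^2f(x_*))d_k\|=o(\|d_k\|).\tag{3.10}$$

*Then $\rho_k\to\infty$, $x_{k+1}=x_k-B_k^{-1}g_k$ for all large $k$, and the convergence is superlinear.*

**Proof.** Theorem 3.1 gives $\nabla f(x_*)=0$. We have $(B_k+\nu_kI)d_k=-g_k$, where $I$ here denotes the identity matrix, $\nu_k\ge0$, and $\nu_k=0$ if $\|d_k\|<\Delta_k$. Consequently $\|d_k\|\le\|g_k\|/m\to0$, and

$$P_k=\tfrac12d_k^TB_kd_k+\nu_k\|d_k\|^2,\qquad P_k\le-g_k^Td_k\le2P_k.$$

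By (3.10), $f_k-f(x_k+d_k)=(1+o(1))P_k$. Since $\delta<1/2$, the full step is taken for all large $k$. Then $g_{k+1}=-\nu_kd_k+o(\|d_k\|)$.

Put $p_k=P_k/\|d_k\|\ge(\nu_k+m/2)\|d_k\|$. For large $k$,

$$p_{k+1}\le\|g_{k+1}\|\le p_k,\qquad P_k\le2p_k^2/m.\tag{3.11}$$

Fix $N\ge1$ with $\sum_{j\le N}\eta^j\omega_j>\mu$. By (3.3),

$$\rho_k\ge(1-o(1))\sum_{j=0}^N\eta^jP_{k-j}/P_k.\tag{3.12}$$

Suppose that $\inf_k\Delta_k=0$. Then there are arbitrarily large $k\in J$ with $\Delta_{k-j}>c_1\Delta_k$ for $1\le j\le N$.

*Case 1.* The steps $d_{k-N},\dots,d_{k-1}$ all lie on the boundary. Then (3.5) and (3.11) give $P_{k-j}/P_k\ge\Delta_{k-j}/\Delta_k\ge\omega_j$ for $1\le j\le N$.

*Case 2.* Some $d_{k-j}$ with $1\le j\le N$ is interior. Then $p_k\le\|g_{k-j+1}\|=o(\|d_{k-j}\|)$, so $P_k=o(P_{k-j})$.

In either case (3.12) gives $\rho_k\ge\mu$ for large $k$, a contradiction. Hence $\inf_k\Delta_k>0$, and the steps are eventually interior. The estimate of Case 2 with $j=1$ gives $\rho_k\to\infty$. Also $\|g_{k+1}\|=o(\|d_k\|)=o(\|g_k\|)$, which implies superlinear convergence because $\nabla^2f(x_*)$ is nonsingular. □

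## 4. Worst-case complexity

We now count iterations, each of which uses one gradient and one subproblem solution. In this section $c$ and $C$ denote positive constants that depend only on $c_1$ and $c_2$ and may change from line to line.

**Theorem 4.1.** *Suppose that Assumption A holds, $M_k\le M$ for all $k$, and*

$$2\le\mu\le\frac{c_1}{2(1-\eta)}.\tag{4.1}$$

*If $0<\epsilon\le M\Delta_1$ and $\|g_k\|\ge\epsilon$ for $1\le k\le K$, then*

$$K\le C\left(\frac{\log\mu}{\mu(1-\eta)}\cdot\frac{M(f_1-f_{\rm low})}{\epsilon^2}+\mu\log\mu+\log\frac{M\Delta_1}{\epsilon}\right).$$

**Proof.** Put

$$t=\min\Big\{\frac1{32},\,1-c_1,\,\frac{c_2-1}{2c_2}\Big\},\qquad z=\frac{c_1}{\mu},\qquad U=\frac{t\mu\epsilon^2}{4c_2M}.$$

Then $z\le1/2$ and $\eta\ge1-z/2\ge3/4$. Call $k\le K$ *short* if $M\Delta_k\le t\|g_k\|$, and *productive* if $u_k\ge U$. A *block* is a maximal interval of short indices. By (3.2), the number $p$ of productive indices satisfies

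$$p\le\frac{CM(f_1-f_{\rm low})}{\mu(1-\eta)\epsilon^2}.\tag{4.2}$$

(I) *Each block contains at most $T=C\mu\log\mu$ unproductive indices.*

Let $R=(1+t)\mu/((1-t)c_1)$ and $w_k=\min\{h_k,Rq_k\}$. Note that $(1-t)/R\ge0.9z$. For short $k$, Lemma 3.2 gives

$$h_{k+1}\ge\eta\big(h_k+(1-t)q_k\big)\ge(1-z/2)(1+0.9z)w_k\ge(1+z/6)w_k.$$

If $k\in I$, then $Rq_{k+1}\ge c_2(1-t)Rq_k\ge\frac12(1+c_2)w_k$. If $k\in J$, then

$$Rq_{k+1}\ge\mu(1+t)q_k\ge\mu P_k>u_k\ge h_{k+1}.$$

In both cases $w_{k+1}\ge(1+c/\mu)w_k$.

Let $s$ be the first index of the block. Either $s=1$ or $s-1$ is not short, so $q_s\ge c_1t\epsilon^2/M$. Moreover $h_{s+1}\ge\eta(1-t)q_s\ge q_s/2$ and $Rq_{s+1}\ge q_s$. For $k$ in the block, it follows that

$$u_k\ge w_{k+1}\ge(1+c/\mu)^{k-s}\,c_1t\epsilon^2/(2M).$$

The right side is at least $U$ once $k-s\ge C\mu\log\mu$.

(II) *A block that contains an unproductive $i\in I$, and does not contain $K$, has at least $\mu/(8c_2)$ productive indices.*

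Let $Q=4c_2U/\mu=t\epsilon^2/M$. Any $k\le K$ with $q_k\le Q$ is short. If a short $k\in I$ has $u_k<2U$, then

$$q_{k+1}\le c_2\frac{1+t}{1-t}\cdot\frac{u_k}{\mu}\le Q.$$

If a short $k$ belongs to $J$, then $q_{k+1}\le c_1(1+t)q_k\le q_k$.

Thus, after $i$, the bound $q_k\le Q$ persists and the block continues up to and including the first index with $u_k\ge2U$. This index exists because the block does not reach $K$. On the way, $u_k\le u_{k-1}+2Q$. The rise from below $U$ to $2U$ therefore takes at least $U/(2Q)=\mu/(8c_2)$ productive iterations.

(III) *Counting.* By (3.1), every $k\in I$ that is not short is productive. By (I) and (II), the number $S$ of indices $k\le K$ in $I$ satisfies

$$S\le p+T(1+8c_2p/\mu)\le C(p+\mu)\log\mu.$$

Let $l\le K$ be the last index that is not short, with $l=0$ if there is none. By (I), $K-l\le p+T$. If $l\ge1$, then

$$t\epsilon/M<\Delta_l\le\kappa^Sc_1^{l-1}\Delta_1,$$

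so $l\le C(1+S+\log(M\Delta_1/\epsilon))$. Together with (4.2), these bounds prove the theorem. □

The leading term is sharp, including its logarithm. The next theorem also covers the classical range of $\mu$. It uses Hermite interpolation along prescribed iterates, as do the slow examples of Cartis, Gould and Toint [13].

**Theorem 4.2.** *Let $0<\mu\le\max\{2,c_1/(2(1-\eta))\}$ and $0<\epsilon\le c/(1+\mu)$. There are a function on $\mathbb R^2$ satisfying Assumption A with $L=7$ and $f_1-f_{\rm low}\le3/2$, and a run of Algorithm 1, such that*

$$\|g_k\|=\epsilon\quad\text{for all }k\le c\,\frac{\log(2+\mu)}{\mu(1-\eta)\epsilon^2}.$$

*The run has $B_k=\operatorname{diag}(1,0)$ and $\epsilon\le\Delta_1\le1$, and its trial steps are global solutions of (1.2).*

**Proof.** We first construct a run for $F(\xi,y)=-\xi+\psi(y)$, starting at the origin, with $\psi=0$ for $y\le0$. We arrange that $\psi'(y_k)=0$, so $g_k=(-1,0)^T$. Put $\ell_k=\min\{\Delta_k,1\}$. Then

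$$d_k=\big(\ell_k,\sqrt{\Delta_k^2-\ell_k^2}\big)^T$$

is a global solution of (1.2) on the boundary, and $P_k=\ell_k-\ell_k^2/2$.

When $\Delta_k>1$, extend $\psi$ to $[y_k,y_{k+1}]$ by the cubic that has zero end slopes and increases by a number $\zeta_k$ with $|\zeta_k|\le\Delta_k^2-1$. On this interval $|\psi''|\le6$ and $|\psi'|\le\frac32\sqrt{|\zeta_k|}$. When $\Delta_k\le1$, put $\zeta_k=0$. A full step gives

$$u_k=h_k+\ell_k-\zeta_k,$$

and it is taken if this value is at least $\mu P_k$ or at least $\ell_k$.

We shall choose the $\zeta_k$ so that all steps are full, $|\zeta_k|\le1+\mu$, $h_k\le\mu$, and

$$\sum_{k\le K}u_k\le\frac{C\mu K}{\log(2+\mu)}+C\mu^2\quad\text{for all }K.\tag{4.3}$$

Let $\mu_0\ge2$ be a large constant depending only on $c_1,c_2$.

*Case 1: $\mu\le\mu_0$.* Take $\Delta_1=\sqrt{\mu+2}$ and $\zeta_k=h_k+1-\mu/2$. Then $u_k=\mu/2=\mu P_k$ for all $k$. Every iteration belongs to $I$, the radius increases, and all requirements hold.

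*Case 2: $\mu>\mu_0$.* Now (4.1) holds. Take $\Delta_1=\sqrt{2\mu}$, and call $k$ a *reset* if $\Delta_k\ge\sqrt{2\mu}$. Put $\zeta_k=h_k$ at resets and $\zeta_k=0$ elsewhere. This is admissible once we check that $h_k\le\mu$. At a reset, $u_k=1$ and $k\in J$. The radius never exceeds $c_2\sqrt{2\mu}$, so at most $C$ resets occur consecutively.

Consider a *cycle*, meaning a maximal interval of indices that are not resets. At its first index $s$ we have $h_s=\eta$ and $c_1\sqrt{2\mu}\le\Delta_s<\sqrt{2\mu}$. With $z=c_1/\mu$, the inequality

$$\Delta_k\ge zh_k$$

holds at $s$ and is preserved during the cycle. Indeed, for $k\in J$ we have $h_{k+1}\le u_k<\mu\Delta_k$. For $k\in I$ we have $zh_{k+1}\le(1+z)\Delta_k\le c_2\Delta_k$, since $\mu_0$ is large. As long as $h_k\le\mu$, it follows that $\ell_k\ge zh_k$ and

$$(1+z/4)h_k\le\eta(1+z)h_k\le h_{k+1}\le h_k+1.\tag{4.4}$$

Once $h_k\ge\mu/2$, we have $\Delta_k\ge c_1/2$, and every further iteration of the cycle belongs to $I$. A reset then occurs within $C\log\mu$ iterations. For large $\mu_0$, the bound $h_k\le\mu$ therefore holds up to and including that reset. By (4.4), the cycle is finite, $u_k=h_{k+1}/\eta$ increases along it, and the sum of its $u_k$ is at most $C\mu^2$.

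We next bound the length of the cycle from below. Its last iteration belongs to $I$ and has radius greater than one, so $u_k\ge\mu/2$ there. Let $v$ be its first index with $u_v\ge\mu/2$. For $k\in I$ with $s\le k<v$, we have $P_k<1/2$, and hence $\Delta_k\le2P_k\le2u_k/\mu$. Induction gives

$$\Delta_k\le\max\{c_1^{k-s}\Delta_s,\ 2c_2u_{k-1}/\mu\}\qquad(s<k\le v).$$

Therefore

$$u_k\le(1+2c_2/\mu)u_{k-1}+\min\{1,c_1^{k-s}\Delta_s\}\qquad(s<k\le v).$$

The last terms sum to at most $C\log\mu$, and $u_s\le2$. Thus

$$\mu/2\le C(1+2c_2/\mu)^{v-s}\log\mu.$$

For large $\mu_0$ this gives $v-s\ge c\mu\log\mu$. Each cycle has at least this length and contributes at most $C\mu^2$, which proves (4.3).

*Scaling and truncation.* In both cases $y_k\to\infty$, so $\psi$ is defined on $\mathbb R$. By (3.2) and (4.3),

$$F(x_k)=D_k-h_k\ge-\frac{C\mu(1-\eta)k}{\log(2+\mu)}-C(1+\mu)^2.\tag{4.5}$$

Replace $F$ by $F_\epsilon(x)=\epsilon^2F(x/\epsilon)$, and multiply the iterates and radii by $\epsilon$. All tests have the same outcomes, and now $\|g_k\|=\epsilon$. For $\epsilon\le c/(1+\mu)$ we have $\|\nabla F_\epsilon\|\le1$ everywhere and $\epsilon\le\Delta_1\le1$.

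Finally let $f=\chi\circ F_\epsilon$, where $\chi(a)=a$ for $a\ge-1$, $\chi(a)=a+(a+1)^2/2$ on $[-2,-1]$, and $\chi(a)=-3/2$ for $a\le-2$. Then $f\ge-3/2$, $f_1=0$, and $\nabla f$ is $7$-Lipschitz. The runs on $f$ and $F_\epsilon$ agree while $F_\epsilon(x_k)\ge-1$. By (4.5), this holds for the stated range of $k$. □

Thus, for every $\mu\le1$, the worst-case coefficient of $\epsilon^{-2}$ is at least of order $1/(1-\eta)$. For $\mu=c_1/(2(1-\eta))\ge2$, it is of exact order $\log(1/(1-\eta))$. By (3.4), this choice is below $\mu^*$, so Theorems 3.1 and 3.4 apply to it.

## 5. Numerical values of the threshold

If $\theta$ is rational, the sequence $\{\omega_j\}$ is periodic and $\mu^*$ is a rational function of $\eta$. Table 1 evaluates it at three weights used in the experiments of [8].

**Table 1.** Values of $\mu^*$, rounded to two decimals

| $c_1$ | $c_2$ | $\mu^*$ | $\eta=0.15$ | $\eta=0.5$ | $\eta=0.85$ |
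|---|---|---|---|---|---|
| $1/2$ | $2$ | $(1+2\eta)/(1-\eta^2)$ | 1.33 | 2.67 | 9.73 |
| $1/2$ | limit as $c_2\uparrow2$ | $(1+\eta/2)/(1-\eta^2)$ | 1.10 | 1.67 | 5.14 |
| $1/4$ | $2$ | $(1+\eta/2+2\eta^2)/(1-\eta^3)$ | 1.12 | 2.00 | 7.44 |
| $1/2$ | $4$ | $(1+2\eta+4\eta^2)/(1-\eta^3)$ | 1.39 | 3.43 | 14.49 |

The first two rows show that $\mu^*$ is discontinuous in the radius factors. For example, take $\eta=0.85$, $c_1=1/2$ and $\mu=6$. Global convergence is guaranteed with $c_2=2$, but Theorem 3.2 applies for every $c_2<2$ sufficiently close to $2$.

For irrational $\theta$, put $a=\eta/c_2$. Summing a geometric progression in (1.5) gives

$$\mu^*=\frac1{1-a}+\frac{\kappa-1}{\kappa a}\,\Psi,\qquad\Psi=\sum_{k\ge1}\ \sum_{1\le h\le k\theta}a^k\kappa^h.$$

A theorem of Loxton and van der Poorten [14], in the form given in [10, Theorem 4], states that $\Psi$ is transcendental if $\theta$ is irrational, $a$ and $\kappa$ are nonzero algebraic numbers, $|a|<1$ and $|a||\kappa|^\theta<1$. Here $a\kappa^\theta=\eta<1$. Hence $\mu^*$ is transcendental for choices as ordinary as $c_1=1/2$, $c_2=3$ and $\eta=0.85$.

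## 6. Concluding remarks

For the Gu–Mo method with fixed radius factors and steps satisfying (2.1) and (2.2), Assumptions A and B guarantee $\liminf\|g_k\|=0$ exactly when $0<\mu<\mu^*$. The critical value is of the order of the memory length $1/(1-\eta)$. With bounded model Hessians and long memory, a suitable threshold of this order reduces the effect of memory on the leading complexity term from linear to logarithmic.

Two cases remain open. The example at $\mu=\mu^*$ uses unbounded negative model Hessians, so it does not decide that single value for bounded models. The complexity estimates do not cover thresholds between $c_1/(2(1-\eta))$ and $\mu^*$. Our results are worst-case statements, and we have not tested large thresholds numerically.
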